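# A particle in a high-dimensional random landscape: the lowest Hessian eigenvalues at the Larkin transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the energy $\frac\mu2|u|^2+V(u)$, where $V$ is a smooth Gaussian potential on $\mathbb R^N$ with isotropic increments. This is the single-site ($d=0$) case of a pinned elastic manifold. We determine the statistics of the lowest Hessian eigenvalues at the global minimum in the window $\mu=\mu_c(1+xN^{-1/3})$ around the Larkin mass, where the spectral gap closes. Multiplied by $N^{2/3}/\mu_c$, these eigenvalues converge jointly to a law which depends only on $x$. In particular, the law is the same for correlators with one-step and with full replica symmetry breaking. It also arises for mixed spherical spin glasses at the critical strength of a Gaussian external field. The limit is built from the Airy$_1$ point process and the renormalized minimum of a random cubic landscape in infinitely many variables. Under the limit law, the lowest eigenvalue is below $\delta$ with probability of order $\delta^{5/2}$. Manifolds with several sites, and masses at a fixed distance below $\mu_c$, are not treated.

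## 1. Introduction

### 1.1 The model and some known results

The energy of an elastic medium pinned by impurities is the sum of a quadratic form and a random potential. For a single site with an $N$-component displacement it reads

$$H(u)=\tfrac\mu2|u|^2+V(u),\qquad u\in\mathbb R^N. \tag{1}$$

We take $V$ centred Gaussian, with

$$\mathbb E\,(V(u)-V(u'))^2=2N\Big[B(0)-B\Big(\tfrac{|u-u'|^2}{N}\Big)\Big],\qquad B(0)-B(q)=\int_0^\infty(1-e^{-sq/2})\,\nu(ds). \tag{2}$$

The measure $\nu$ does not depend on $N$, and we assume $0<m_p:=\int s^p\,\nu(ds)<\infty$ for all integers $p\ge1$. This includes the exponential correlator and the power laws $-B'(q)\propto(c+q)^{-\gamma}$, $\gamma>0$, of [1, 2]. We denote by $\lambda_1\le\dots\le\lambda_N$ the Hessian eigenvalues at the global minimum.

The landscape changes character at the Larkin mass $\mu_c=2\sqrt{B''(0)}=\sqrt{m_2}$. The mean number of stationary points tends to one above $\mu_c$ and grows exponentially with $N$ below it [3]. Fyodorov and Nadal [4] found that the mean number of minima crosses over in a window of width $N^{-1/3}$.

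Using replicas, Fyodorov and Le Doussal computed the mean spectral density at the global minimum, first for (1) in [1] and then for manifolds in [2]. For (1) it is a semicircle, with lower edge $(\mu-\mu_c)^2/\mu$ when $\mu\ge\mu_c$. Below $\mu_c$ the edge stays at zero if replica symmetry breaking is full ($\gamma<1$), and a gap reopens if it is one-step ($\gamma>1$). The case $\mu>\mu_c$ was proved by Xu and Zeng [5].

Spherical spin glasses have an analogous transition in an external field [6]. Their Hessian at the ground state is treated in [7] on the simple side, and its marginal stability in [8]. For the purely quadratic spherical model, which has no anharmonic disorder, the crossover regimes are analysed in [9].

### 1.2 Motivation and goals of the paper

The above results on the Hessian at the global minimum concern spectral scales of order one. In the conclusion of [2] the authors ask for the statistics of the lowest eigenvalues and whether they are universal, observing that positivity rules out the Tracy–Widom law. We answer this question for (1) throughout the critical window.

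The difficulty lies in the word *global*. Local minimality depends only on the Hessian, whereas global minimality depends on the whole landscape. Along a mode of stiffness $N^{-2/3}$, a displacement $N^{1/3}$ costs an energy of order one, and the cubic anharmonicity has the same order. The remaining modes respond by lowering the energy by order $N^{1/3}$, which cancels against a quartic term. We must therefore find the minimum of a non-convex random function, of size $N^{1/3}$, up to an error $o(1)$.

Two ingredients come from earlier work. The Kac–Rice determinant is absorbed into a random matrix of size $N+1$, as in [4, 10]. The landscape on spheres around a stationary point is bounded by Gaussian comparison, as in [11]. The main new step is the proof that the minimum converges after an explicit divergent term is subtracted.

## 2. Summary of the main results

### 2.1 The limiting landscape

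Let $a_0<a_1<\dots$ be the Airy$_1$ point process, oriented so that $-a_0$ has the GOE Tracy–Widom law. Independently, take i.i.d. standard Gaussians $J_i,J_{ijk}$ and put

$$T(y)=\sum_{i\ge1}J_iy_i+\sqrt{\tfrac23}\sum_{i,j,k\ge1}J_{ijk}\,y_iy_jy_k .$$

With $c_n=(12n/\pi^2)^{1/3}$ and $x\in\mathbb R$, define

$$M_{n,R}=\min_{0\le\rho\le R}\ \min_{y\in S^{n-1}}\Big\{\sum_{j=1}^na_jy_j^2+\rho\,T(y)+\frac{3c_n+x}{4}\rho^2-\frac{\rho^4}{8}\Big\}. \tag{3}$$

Here $\rho$ is a rescaled distance from the minimum. The point $a_0$ does not enter (3).

**Theorem 1.** *For each $R$, $M_{n,R}$ converges in probability as $n\to\infty$. As $R\to\infty$, the limits decrease to an almost surely finite variable $M_x\le a_1$.*

### 2.2 The law of the lowest eigenvalues

Write $\varepsilon=N^{-1/3}$ and fix $x\in\mathbb R$. We consider two models.

**(E)** The landscape (1)–(2) with $\mu=\mu_c(1+x\varepsilon)$. We set $\ell_j^N=N^{2/3}\lambda_j/\mu_c$.

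**(S)** The centred Gaussian field on the sphere of radius $\sqrt N$ in $\mathbb R^{N+1}$ with covariance $N\xi(\sigma\cdot\sigma'/N)$, where $\xi(r)=h^2r+\xi_0(r)$. The polynomial $\xi_0$ is fixed, has nonnegative coefficients and degree at least three, and $\xi_0(0)=\xi_0'(0)=0$. The field strength $h$ is determined by $\xi'(1)/\xi''(1)=(1+x\varepsilon)/(1-x\varepsilon)$. We set $\ell^N_j=N^{2/3}\lambda_j/\sqrt{\xi''(1)}$, using the Riemannian Hessian at the global minimum.

**Theorem 2.** *In both models, for every $k$, $(\ell^N_1,\dots,\ell^N_k)$ converges in distribution to $(\ell_1,\dots,\ell_k)$, where*

$$\mathbb E f(\ell_1,\dots,\ell_k)=2e^{-x^3/3}\,\mathbb E\Big[f(a_1-a_0,\dots,a_k-a_0)\,e^{-xa_0}\,\mathbf 1\{a_0\le M_x\}\Big]. \tag{4}$$

The limit does not depend on $B$ or $\xi_0$. Without the indicator, (4) is the mean counting measure of all local minima, whose total mass is the crossover function of [4]. The indicator selects the global minimum among them.

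### 2.3 Behaviour near zero

**Theorem 3.** *For every $x$ there are $0<c<C<\infty$ such that*

$$c\,\delta^{5/2}\le\mathbb P(\ell_1\le\delta)\le C\,\delta^{5/2},\qquad 0<\delta\le1 .$$

A Tracy–Widom variable conditioned to be positive would give the exponent $1$. Counting all local minima gives $2$. In terms of the frequency $\sqrt{\ell_1}$, the exponent $5/2$ is the integrated quartic law, which was obtained heuristically for localized oscillators in [12]. Here it appears on the scale of the level spacing, for modes which are uniformly distributed on the sphere.

The paper is organized as follows. Section 3 gives an exact formula at finite $N$. Section 4 proves convergence of the renormalized minimum. Section 5 proves Theorems 1 and 2, and Section 6 proves Theorem 3. The random matrix estimates are collected in the Appendix.

## 3. An exact representation at finite $N$

An *isotropic family* is a centred Gaussian process

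$$Y(\vartheta,y)=\sum_{p\ge0}\langle J_p(\vartheta),y^{\otimes p}\rangle .$$

The entries of the tensors $J_p$ are independent processes with covariance $\langle\phi_p(\vartheta),\phi_p(\vartheta')\rangle$, where the $\phi_p$ take values in a Hilbert space. We put $\tau(\vartheta)^2=\sum_pp\|\phi_p(\vartheta)\|^2$. This is the variance of a tangential derivative on the unit sphere.

A family indexed by $\rho\in[0,R]$ is *$K$-regular* if $\phi_p(0)=0$ and

$$\sum_p(1+p)^{10}\|\phi_p(\rho)-\phi_p(\rho')\|^2\le K^2(\rho-\rho')^2 .$$

The family $\rho T(y)$ is regular, with $\tau^2=3\rho^2$.

At finite $N$, let $\gamma_j=-2+\varepsilon^2a_j$, $0\le j\le N$, be ordered GOE eigenvalues, with density proportional to $\prod_{i<j}(\gamma_j-\gamma_i)e^{-N\sum\gamma_j^2/4}$. Write $\langle y,ay\rangle=\sum_{j\ge1}a_jy_j^2$.

**Proposition 4.** *In both models there are an isotropic family $Y_N(\rho,y)$, independent of $a$, and deterministic functions $\omega,\chi,\psi$ of $\rho$ such that*

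$$\mathbb Ef(\ell^N)=C_N\,\mathbb E\big[f((a_j-a_0)_{j\ge1})\,w_N(a_0)\,\mathbf 1\{a_0\le M^N\}\big], \tag{5}$$

$$M^N=\inf_{\rho,\ y\in S^{N-1}}\mathcal H_N,\qquad \mathcal H_N(\rho,y)=\omega\langle y,ay\rangle+Y_N(\rho,y)+\varepsilon^{-2}(\psi-2\omega). \tag{6}$$

*In (E), $w_N(t)=e^{-xt-\varepsilon t^2/4}$ and $C_N\to2e^{-x^3/3}$. In (S), $w_N(t)=e^{-xt+x\varepsilon^2t^2/4}$. Moreover, for large $N$:*

- **(P1)** $\tau^2=4(\chi-\omega^2)/\varepsilon$.
- **(P2)** *On each $[0,R]$, uniformly, $\omega\to1$ and $\varepsilon^{-2}(\psi-\omega-\chi/\omega)\to x\rho^2/4-\rho^4/8$. In a suitable coupling, $Y_N/\omega-\rho T$ is $o(1)$-regular there.*
- **(P3)** *For $\rho\ge1$, $\varepsilon^{-2}(\psi-2\sqrt\chi)\ge\rho^2\big(c\min(\rho^2,\varepsilon^{-1})-C\big)$. The variable $\sup_\rho|Y_N(\rho,\mathbf e_1)|/\rho$ is bounded in $L^2$.*
- **(P4)** *There is $q_0>0$ such that $\frac12\le\omega\le2$ and $\chi-\omega^2\asymp\varepsilon\rho^2$ when $\varepsilon\rho^2\le q_0$. Otherwise $\sqrt\chi\le C\varepsilon\rho^2$.*

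### 3.1 Proof for the particle

Replacing $H(u)$ by $H(cu)/(c^2\mu_c)$ for a suitable $c$, we may assume $m_2=m_3=1$ and $\mu=1+x\varepsilon$. The minimizer is almost surely unique [13, Lemma 2.6]. Put

$$K=\mu+\nabla^2V(0),\qquad\tilde H(v)=\tfrac\mu2|v|^2+V(v)-V(0)-\nabla V(0)\cdot v .$$

Apply the weighted Kac–Rice formula [14, Chapter 6] and shift the stationary point $u$ to the origin. The integral over $u$ removes the conditioning on $\nabla V(0)=-\mu u$ and leaves

$$\mathbb Ef(\lambda)=\mu^{-N}\,\mathbb E\big[f(\operatorname{spec}K)\det K\ \mathbf 1\{\tilde H\ge0\}\big]. \tag{7}$$

The discontinuous weight is allowed, because the formula for bounded continuous weights is an identity between finite measures.

Write $v=\sqrt{Nq}\,y$ with $|y|=1$. With independent tensors $\mathcal W_p$ of white noises of intensity $\nu$, the potential can be realized as

$$V(v)-V(0)=\sqrt N\sum_{p\ge0}\frac{q^{p/2}}{\sqrt{p!}}\int\big(s^{p/2}e^{-sq/2}-\mathbf 1_{p=0}\big)\langle\mathcal W_p(ds),y^{\otimes p}\rangle .$$

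Thus $\nabla^2V(0)=G+\zeta$. The GOE matrix $G$ comes from $p=2$ and has off-diagonal variance $1/N$. The scalar $\zeta\sim\mathcal N(0,1/N)$ comes from $p=0$. Define

$$\kappa=\int s^2e^{-sq/2}\,d\nu,\qquad\beta=\int s(1-e^{-sq/2})\,d\nu=\tfrac12\int_0^q\kappa .$$

Gaussian regression on $(G,\zeta)$ gives

$$\tilde H=\tfrac\mu2Nq+N\beta\zeta+\tfrac\kappa2\langle v,Gv\rangle+\sqrt N\,X(q,y). \tag{8}$$

Here $X$ is an isotropic family independent of $(G,\zeta)$. Its vectors are $q^{p/2}f_p/\sqrt{p!}\in L^2(\nu)$, where

$$f_0=e^{-sq/2}-1+\beta s,\quad f_1=s^{1/2}(e^{-sq/2}-1),\quad f_2=s(e^{-sq/2}-\kappa),\quad f_p=s^{p/2}e^{-sq/2}\ \ (p\ge3).$$

Summing the series, its tangential derivative has variance $q(2\beta-\kappa^2q)$.

Let $\gamma_1<\dots<\gamma_N$ be the eigenvalues of $G$, and put $\gamma_0=-\mu-\zeta$. The factor $\det K=\prod_{j\ge1}(\gamma_j-\gamma_0)$ completes the Vandermonde determinant of $N+1$ points. The remaining weight is

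$$e^{N\gamma_0^2/4-N(\gamma_0+\mu)^2/2}=e^{N-N(2-\mu)^2/2}\,w_N(a_0).$$

Mehta's integral and Stirling's formula give

$$C_N=\mu^{-N}\sqrt{N/\pi}\ \Gamma\big(\tfrac{N+1}2\big)(2/N)^{(N+1)/2}\,e^{N-N(2-\mu)^2/2}\longrightarrow2e^{-x^3/3}.$$

Now set

$$\rho^2=\frac q\varepsilon,\qquad\chi=\frac q{2\beta},\qquad\omega=\kappa\chi,\qquad\psi=\chi+1+x\varepsilon(\chi-1),\qquad Y_N=\frac X{\beta\sqrt\varepsilon}.$$

In the eigenbasis of $G$, formula (8) becomes $\tilde H=\varepsilon^{-1}\beta\,(\mathcal H_N-a_0)$. This proves (5), (6) and (P1).

Up to $O(q^2)$ we have $\kappa=1-q/2$, $\chi=1+q/4$ and $\omega=1-q/4$. Also $\chi-1\asymp q$ on $(0,\infty)$. The deterministic parts of (P2)–(P4) then follow from

$$\psi-\omega-\chi/\omega=(1-\omega)(1-1/\kappa)+x\varepsilon(\chi-1),\qquad\psi-2\sqrt\chi=(\sqrt\chi-1)^2+x\varepsilon(\chi-1).$$

The vectors of $X$ do not depend on $N$. Since all $m_p$ are finite, they are smooth functions of $\sqrt q$ in the norm with weight $(1+p)^{10}$. Their expansion starts at order $q^{3/2}$, with coefficients $-s^{3/2}/2$ for $p=1$ and $s^{3/2}/\sqrt6$ for $p=3$. Since $Y_N/\omega=2X/(\kappa q\sqrt\varepsilon)$, this completes (P2).

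Finally, $Y_N(\rho,\mathbf e_1)/\rho=X(q,\mathbf e_1)/(\beta\sqrt q)$ has a law independent of $N$. It is almost surely bounded, because $V$ grows at most linearly along a line. Its supremum therefore has Gaussian tails, which completes (P3).

### 3.2 Proof for the sphere

Normalize $\xi''(1)=1$ and write $\mu^2=\xi'(1)$ and $\xi_3=\xi'''(1)$. At overlap $r$ with the north pole, and with $q=1-r^2$, the field is

$$\sqrt N\sum_p\frac{q^{p/2}}{\sqrt{p!}}\langle G_p(r),y^{\otimes p}\rangle ,$$

where the entries of $G_p$ are independent with covariance $\xi^{(p)}(rr')$.

The Kac–Rice formula conditions on $G_1(1)=0$. The Hessian is $G-\gamma_0$, where $G$ comes from $G_2(1)$ and $\gamma_0=G_0'(1)/\sqrt N$ has variance $(1+\mu^2)/N$. Completing the Vandermonde determinant leaves $e^{Nx\varepsilon\gamma_0^2/4}\propto w_N(a_0)$.

Put $\bar r=\xi'(r)/\mu^2$. By regression, the energy relative to the pole is

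$$-N\beta\gamma_0+\tfrac12N\kappa q\langle y,Gy\rangle+\sqrt NX,\qquad\beta=\frac{\mu^2(1-r\bar r)}{1+\mu^2},\quad\kappa=\xi''(r).$$

The tangential derivative of $X$ has variance $q[\mu^2(1-\bar r^2)-\kappa^2q]$. This gives (5), (6) and (P1), with $Y_N=X/(\beta\sqrt\varepsilon)$ and

$$\rho^2=\frac{2\xi_3(1-r)}\varepsilon,\qquad\omega=\frac{\kappa q}{2\beta},\qquad\psi=2,\qquad\chi=\frac{1-W^2}{1-x^2\varepsilon^2},\qquad W=\frac{\bar r-r}{1-r\bar r}.$$

Up to errors $O\big((1-r)(\varepsilon+1-r)\big)$, Taylor expansion gives $W=\varepsilon(x+\rho^2/8)$ and $\omega=1-\frac38\varepsilon\rho^2$. Hence

$$\frac{2-\omega-\chi/\omega}{\varepsilon^2}=\frac{1-\chi-(1-\omega)^2}{\varepsilon^2\omega}\longrightarrow\frac{x\rho^2}4+\frac{\rho^4}{64}-\frac{9\rho^4}{64}.$$

Near $r=1$ the vectors of $X$ are smooth in $(\sqrt q,\mu)$. The leading terms have $p=1$ and $p=3$, with variances $q^3(\xi_3+1-\mu^{-2})/4$ and $q^3\xi_3/6$. This proves (P2), (P4) and the second half of (P3).

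At $\mu=1$, the polynomial $\xi'$ is a nonlinear probability generating function with mean one. Thus $\bar r-r\ge c(1-r)^2$ on $[-1,1]$. By smoothness in $\mu$ we get $W\ge c(1-r)-C\varepsilon$. Since $2-2\sqrt\chi\ge1-\chi$, (P3) follows. ∎

## 4. Convergence of the renormalized minimum

In this section $(b_j)$ is a deterministic nondecreasing sequence with $b_j\ge\frac12j^{2/3}$. For a $K$-regular family $Y$ put

$$S_n=\sum_{j\le n}\frac1{b_j},\qquad\mathcal E_n(\rho)=\min_{y\in S^{n-1}}\{\langle y,by\rangle+Y(\rho,y)\}+\frac{\tau(\rho)^2}4S_n .$$

A random variable is $O(\alpha)$ if its $L^m$ norm is at most $C_m\alpha$ for every $m$. In Sections 4.1 and 4.2 the constants depend only on $K$ and $R$. We use the Sudakov–Fernique inequality, Dudley's bound and Gaussian concentration as stated in [15].

### 4.1 Comparison with a linear field

**Lemma 5.** *Let $Y$ be an isotropic family, $U$ a deterministic function, $y_0$ a unit vector and $g$ an independent standard Gaussian vector. Over any set of pairs $(\vartheta,y)$ with $|y|=1$,*

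$$\mathbb E\inf\{Y(\vartheta,y)+U\}\ge\mathbb E\inf\{Y(\vartheta,y_0)+\tau(\vartheta)\,g\cdot y+U\}.$$

*Proof.* Let $Q=y\cdot y'$. Since $1-Q^p\le p(1-Q)$, the mean square increment of $Y$ satisfies

$$\sum_p\big[\|\phi_p-\phi_p'\|^2+2\langle\phi_p,\phi_p'\rangle(1-Q^p)\big]\le\sum_p\|\phi_p-\phi_p'\|^2+2\tau\tau'(1-Q).$$

The last term is at most $|\tau y-\tau'y'|^2$. The Sudakov–Fernique inequality applies. ∎

**Lemma 6.** *The negative part of $\min_{\rho\le R}\mathcal E_n(\rho)$ is $O(1)$. This needs only $b_j\ge\frac14j^{2/3}$, in any order, and regularity with weight $1+p$.*

*Proof.* Completing squares gives $\langle y,by\rangle+\tau g\cdot y+\frac{\tau^2}4S_n\ge-\frac{\tau^2}4\sum(g_j^2-1)/b_j$. Since $\sum b_j^{-2}\le C$, Lemma 5 bounds the expected minimum from below. Gaussian concentration gives the moments. ∎

### 4.2 Adding modes

Let $\mathcal F_n$ be generated by the tensor entries whose indices are all at most $n$.

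**Proposition 7.** *Let $\rho$ be $\mathcal F_k$-measurable, with $\rho\le\bar\rho\le R$. For all $n\ge k$,*

$$\mathbb E\,(\mathcal E_n(\rho)-\mathcal E_k(\rho))_+\le C\bar\rho^{\,2}k^{-1/12}\big(1+\mathbb E\,\mathcal E_k(\rho)_+\big). \tag{9}$$

*Proof.* We compare $\mathcal E_{n+1}$ with $\mathcal E_n$. Put $F(y)=\langle y,by\rangle+Y(\rho,y)$ and let $y$ be an $\mathcal F_n$-measurable minimizer on $S^{n-1}$. In $\mathbb R^{n+1}$,

$$\nabla F(y)=2\Lambda y+\eta\,\mathbf e_{n+1},\qquad\Lambda=\tfrac12\,y\cdot\nabla F(y).$$

Let $h_j=\partial_j\partial_{n+1}Y(\rho,y)$ for $j\le n$, and let $\upsilon=\sum p(p-1)\|\phi_p\|^2$. Given $\mathcal F_n$, the variables $\eta$, $h$ and $\partial^2_{n+1}Y$ are centred Gaussian. Their covariances are $\tau^2$, $\upsilon I+\upsilon'yy^{\mathsf T}$ and $2\upsilon$, with $\upsilon'\le C$.

Dudley's bound shows that the first three derivatives of $Y$ are $O(\sqrt n)$ in operator norm, uniformly on $[0,R]$ and the unit ball of $\mathbb R^{n+1}$.

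*The Lagrange multiplier.* For $0<\theta\le1$, the function $F+\frac\theta2\,y\cdot\nabla F$ has stiffnesses $(1+\theta)b_j$ and vectors $(1+\theta p/2)\phi_p$. Lemma 6 gives

$$F(y)+\theta\Lambda\ge-\frac{\sum p(1+\theta p/2)^2\|\phi_p\|^2}{4(1+\theta)}S_n-O(1)\ge-\frac{\tau^2+\theta\upsilon+C\theta^2}4S_n-O(1).$$

Take $\theta=n^{-1/6}$ and use $S_n\le Cn^{1/3}$. Then

$$-\Lambda-\tfrac\upsilon4S_n\le n^{1/6}\big(\mathcal E_n(\rho)_++O(1)\big). \tag{10}$$

*The trial vector.* Let $D=\operatorname{diag}(b_j^{-1}\mathbf 1\{n^{3/4}<j\le n\})$ and put

$$d_0=-\tfrac12Dh,\qquad d=d_0-(y\cdot d_0)y,\qquad w=\mathbf e_{n+1}+d,\qquad t=-\frac\eta{2b_{n+1}}.$$

Then $t=O(\bar\rho/b_{n+1})$, $|d|^2=O(n^{-1/4})$ and $y\cdot d_0=O(n^{-1/2})$. Taylor's formula gives

$$F\Big(\frac{y+tw}{|y+tw|}\Big)=F(y)+t\eta+t^2\Big(\tfrac12\nabla^2F[w,w]-\Lambda|w|^2\Big)+O(\bar\rho^{\,3}n^{-4/3}).$$

Indeed, the remainder is at most $C|t|^3|w|^3(b_{n+1}+O(\sqrt n))$. The bracket equals

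$$b_{n+1}-\Lambda+\big(\langle d,bd\rangle+h\cdot d\big)+\Big(\tfrac12\partial_{n+1}^2Y+\tfrac12\nabla^2Y[d,d]-\Lambda|d|^2\Big).$$

The last group is at most $O(n^{1/4})$, since $-\Lambda\le\frac12|\nabla Y|$. In the middle group, replacing $d$ by $d_0$ costs $O(1+b_{n+1}/n)$, and

$$\langle d_0,bd_0\rangle+h\cdot d_0=-\tfrac14\langle h,Dh\rangle=-\tfrac\upsilon4S_n+O(n^{1/4}).$$

By (10), this relaxation energy cancels the leading part of $-\Lambda$. We obtain

$$\mathcal E_{n+1}\le\mathcal E_n+\frac{\tau^2-\eta^2}{4b_{n+1}}+r_n,\qquad\mathbb E(r_n)_+\le C\bar\rho^{\,2}n^{-13/12}\big(1+\mathbb E(\mathcal E_n)_+\big).$$

The middle terms are martingale differences. Their partial sums from $n=k$ have $L^2$ norm at most $C\bar\rho^{\,2}k^{-1/6}$. Summation and the discrete Gronwall inequality give (9). ∎

### 4.3 Removing modes

Let $P$ be continuous on $[0,\infty)$, and put $L_{n,R}=\min_{\rho\le R}(\mathcal E_n+P)$ for the data $(b,\rho T)$. Define $L^N_{n,R}$ in the same way for data $(b^N,Y^N)$, with $b^N$ satisfying the same assumptions as $b$.

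**Proposition 8.** *The sequence $L_{n,R}$ converges in $L^1$ to a limit $L_{\infty,R}$. Suppose that $b^N_j\to b_j$ for each $j$, and that $Y^N-\rho T$ is $o(1)$-regular on every compact interval. Then $L^N_{N,R}\to L_{\infty,R}$ in $L^1$ for all but countably many $R$.*

*Proof.* Taking $\rho=0$ shows $L_{k,R}\le b_1+P(0)$. Proposition 7, applied at the minimizing $\rho$, therefore gives $\mathbb E(L_{n,R}-L_{k,R})_+\le Ck^{-1/12}$. The means are bounded below by Lemma 6, so they converge, and the sequence is Cauchy in $L^1$.

The same bound holds for $L^N$, and $L^N_{k,R}\to L_{k,R}$ in $L^1$ for fixed $k$. Hence $\mathbb E(L^N_{N,R}-L_{\infty,R})_+\to0$. Since $\mathbb EL_{\infty,R}$ is monotone in $R$, it remains to prove

$$\liminf_N\mathbb EL^N_{N,R}\ge\mathbb EL_{\infty,R'}\qquad\text{for every }R'>R. \tag{11}$$

*Step 1: the minimizer lies mostly in the low modes.* Apply Lemma 6 with stiffnesses $b^N_j-\frac14k^{2/3}\mathbf 1_{j>k}$. This increases $S_N$ by at most $Ck^{1/3}$. Thus, for all $\rho\le R$ and all $y$,

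$$\langle y,b^Ny\rangle+Y^N+\tfrac{\tau^2}4S_N\ge\tfrac14k^{2/3}|y_{>k}|^2-Ck^{1/3}-O(1).$$

The minimizer therefore has $|y_{>k}|\le t_k:=C_1k^{-1/6}$, outside an event of probability $Ck^{-1/3}$. Fix large $l<k$ and impose $|y_{>k}|\le t_k$ and $|y_{>l}|\le t_l$. By Cauchy–Schwarz, this raises the expected minimum by at most $Cl^{-1/6}$.

*Step 2: the high modes become linear.* Write $t=|y_{>k}|$, $s=\sqrt{1-t^2}$ and $y_{\le k}=s\hat y$. Apply Lemma 5 to the direction of $y_{>k}$, with $\vartheta=(\rho,y_{\le k})$. This replaces $Y^N$ by

$$Y^N(\rho,s\hat y+t\mathbf e_{k+1})+\tau(\rho)\,g\cdot y_{>k}.$$

Complete the squares in $y_{>k}$ and let $N\to\infty$. Up to an error $Ck^{-1/6}$, we are left with the expected minimum of

$$s^2\langle\hat y,b\hat y\rangle+\rho\,T(s\hat y+t\mathbf e_{k+1})+\tfrac34\rho^2S_k+P(\rho) \tag{12}$$

over $\rho\le R$, $t\le t_k$ and $\hat y\in S^{k-1}$ with $|\hat y_{>l}|\le2t_l$.

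*Step 3: the extra coordinate is removed.* Put $\varphi(\Delta)=3\Delta-2\Delta^2+\frac23\Delta^3$ and $\Delta=1-\hat y\cdot\hat y'$. The random term in (12) has mean square increment

$$\tfrac53(\rho-\rho')^2+2\rho\rho'\,\varphi(1-ss'-tt'+ss'\Delta).$$

The function $\varphi$ is $3$-Lipschitz on $[0,2]$. We also have

$$1-ss'-tt'\le C(t-t')^2,\qquad\varphi(ss'\Delta)\le ss'\varphi(\Delta)+2t_k^2\Delta^2,$$

$$\Delta^2\le C|\hat y_{\le l}-\hat y'_{\le l}|^2+Ct_l^2|\hat y-\hat y'|^2,$$

$$(\rho-\rho')^2\le(\rho s-\rho's')^2+Ct_k^2(\rho-\rho')^2+C(t-t')^2 .$$

Consequently the increment is at most that of

$$\rho s\big\{T(\hat y)+Ct_kt_l\,g'\cdot\hat y\big\}+C\big\{t_k\,g''\cdot\hat y_{\le l}+t_k\rho\,\eta'+t\,\eta''\big\},$$

where $g',g'',\eta',\eta''$ are independent standard Gaussians. We use the Sudakov–Fernique inequality once more. The second brace has supremum $O(t_k\sqrt l)$. The first has the law of $T(\hat y)+\theta\sum J_i\hat y_i$, with $0\le\theta\le C(kl)^{-1/3}$.

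*Step 4: conclusion.* Let $\mathcal E_k^\theta$ and $L^\theta_{k,R'}$ be defined with this modified $T$, keeping the counterterm $\frac34\rho^2S_k$. Minimizing over all $\hat y$ gives exactly $s^2\mathcal E_k^\theta(\rho/s)+P(\rho)$. For large $k$ this is at least $s^2L^\theta_{k,R'}-o(1)$.

By concavity, $L^\theta\ge(1-\theta)L^0+\theta L^1$. By Lemma 6, the negative part of $L^1_{k,R'}$ is $O(k^{1/3})$. The expected minimum of (12) is therefore at least $\mathbb EL_{k,R'}-Cl^{-1/3}-o(1)$. Letting $k\to\infty$ and then $l\to\infty$ proves (11). ∎

## 5. Proof of Theorems 1 and 2

We use the notion of a $\Xi$-rigid spectrum and Lemma A from the Appendix. By Skorokhod's theorem, along subsequences we may assume that almost surely $a^N_j\to a_j$ for each $j$, $\varepsilon^2a^N_N\to4$, and the rigidity constants $\Xi_N$ converge. We condition on the spectra and take a common rigidity constant $\Xi$.

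### 5.1 Large distances

Let $M^N_R$ be the infimum in (6) restricted to $\rho\le R$. We claim that

$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P(M^N\ne M^N_R)=0. \tag{13}$$

Apply Lemma 5 to $\mathcal H_N/\rho^2$ on $\rho\ge R$. Put $\Gamma=\omega/\sqrt\chi$. If $0<\Gamma<1$, take $z=\varepsilon^{-2}(1-\Gamma)^2/\Gamma$, so that the semicircle transform of the Appendix satisfies $\mathsf G(\varepsilon^2z)=\Gamma$. When $z\ge2\Xi$, (P1) and Lemma A(iii) give

$$\omega\langle y,ay\rangle+\tau g\cdot y\ \ge\ -\omega z-\frac{\tau^2}{4\omega}\sum_j\frac{g_j^2}{a_j+z}\ \ge\ \frac{2\omega-2\sqrt\chi}{\varepsilon^2}-\frac{\tau^2}{4\omega}\Theta . \tag{14}$$

Here $\Theta$ does not depend on $\rho$ and has bounded mean.

If $\varepsilon\rho^2\le q_0$, then $z\asymp\rho^4$ by (P4). So (14) applies for large $R$, and its error term is at most $C\rho^2\Theta$.

If $\varepsilon\rho^2>q_0$, the leading order suffices. With $G=\operatorname{diag}(\gamma_j)_{j\ge1}$, the same computation gives

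$$\min_y\Big\{\Gamma\langle y,Gy\rangle+2\sqrt{1-\Gamma^2}\ \frac{g\cdot y}{\sqrt N}\Big\}\ge-2-o(1)$$

for fixed $\Gamma\in(0,1)$, with the error small in $L^1$. This uses only the semicircle law and $\|G\|\to2$, so it applies to $-G$ too. By equicontinuity it holds uniformly on $\Gamma\in[-1,1]$. By (P4), the resulting error in $\mathcal H_N$ is $o(1)\rho^2/\varepsilon$.

Together with (P3), these bounds give $\mathbb E\inf_{\rho\ge R}\mathcal H_N/\rho^2\ge cR^2-C$ for large $N$. The variance of this infimum is at most $C/R^2$. Since $M^N_R\le a_1^N$, (13) follows.

### 5.2 Bounded distances and the limit

Put $z=3\Xi^2$ and $b_j^N=a_j^N+z$. By Lemma A(iii) and dominated convergence, $\varepsilon^{-1}-\sum_{j\le N}1/b^N_j$ and $c_n-\sum_{j\le n}1/b_j$ have the same limit $\sigma$. Define

$$P(\rho)=-z+\tfrac14(3\sigma+x)\rho^2-\tfrac18\rho^4 .$$

Then $M_{n,R}-L_{n,R}\to0$, so $M_{n,R}\to L_{\infty,R}$ by Proposition 8.

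For the family $Y^N=Y_N/\omega$, (P1) gives

$$\min_y\mathcal H_N=\omega\,\mathcal E_N-\omega z+\frac{\tau^2}{4\omega}\Big(\frac1\varepsilon-\sum_j\frac1{b^N_j}\Big)+\frac{\psi-\omega-\chi/\omega}{\varepsilon^2},$$

where $\tau$ refers to $Y_N$. By (P2) and Proposition 8, $M^N_R\to L_{\infty,R}$ in probability for all but countably many $R$. By (13), $L_{\infty,R}$ is almost surely constant for large $R$, and $M^N\to M_x$ in probability. This proves Theorem 1.

Now remove the conditioning. The variable $M^N$ does not involve $a_0$. The density bound (A2) therefore shows that $\mathbb P(|a_0-M^N|\le\delta)\to0$ as $\delta\to0$, uniformly in $N$. Hence $\mathbb P(a_0=M_x)=0$. The weights $w_N(a_0)$ are uniformly integrable by Lemma A(i). We can thus pass to the limit in the expectation in (5).

This proves (4) in model (E). Taking $f=1$ there gives $\mathbb E[e^{-xa_0};\,a_0\le M_x]=\frac12e^{x^3/3}$. Taking $f=1$ in model (S) then shows that $C_N\to2e^{-x^3/3}$ in that model too. ∎

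## 6. Proof of Theorem 3

Put $u=T(\mathbf e_1)$ and write $T=uT_0+T'$, where $T_0(y)=\frac35(y_1+\frac23y_1^3)$. The process $T'$ is independent of $u$ and vanishes at $\pm\mathbf e_1$, and $|T_0|\le1$ on the sphere. Level repulsion will contribute $\delta^2$, and the condition $|u|\lesssim\sqrt\delta$ will contribute $\delta^{1/2}$. We may assume $\delta\le\frac14$.

### 6.1 Upper bound

Condition on the limiting spectrum and let $\Xi=\lim\Xi_N$.

Proposition 7 with $k=1$ also holds conditionally on $u$, with an extra factor $1+|u|$. Indeed, the conditioning does not change any law given $\mathcal F_n$. It changes the derivative bounds and the $O(1)$ term in (10) by at most $C(|u|+|\tilde u|)$, where $\tilde u$ is an independent copy of $u$.

We have $\mathcal E_1(\rho)=b_1-\rho|u|+3\rho^2/(4b_1)$ and $\sigma\le C\Xi$. For $\rho\le1$ it follows that

$$\mathbb E\big[(M_x-a_1+\rho|u|)_+\ \big|\ a,u\big]\le C\rho^2(\Xi^2+|a_1|)(1+|u|).$$

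For $|u|\ge\sqrt\delta$, take $\rho=2\delta/|u|$. Markov's inequality bounds the conditional probability of $M_x\ge a_1-\delta$ by $C\delta u^{-2}(\Xi^2+|a_1|)(1+|u|)$. Integrating over $u$ gives

$$\mathbb P(M_x\ge a_1-\delta\mid a)\le C(\Xi^2+|a_1|)\sqrt\delta .$$

By (A2), Lemma A(i)–(ii) and Fatou's lemma,

$$\mathbb E\big[e^{-xa_0}(\Xi^2+|a_1|);\ a_1-a_0<2\delta\big]\le C\delta^2 .$$

Substituting both bounds in (4) gives the upper bound.

### 6.2 Lower bound

Choose $K$ so that, with probability at least $\frac12$ for all large $N$, the sequence $(a_j)_{j\ge2}$ is $K$-rigid and $|a_0|,|a_1|\le K$. For $A\ge2K$, let $\mathcal G$ be the event

$$(a_j)_{j\ge2}\text{ is }K\text{-rigid},\qquad-A-2\le a_1\le-A-1,\qquad\delta/2\le a_1-a_0\le\delta .$$

Given the other points, $(a_0,a_1)$ has density proportional to $(a_1-a_0)\tilde p(a_0)\tilde p(a_1)$, with $\tilde p$ as in Lemma A(iv). Moving a point from $[-K,K]$ to $[-A-3,-A-1]$ reduces $\tilde p$ by at most a factor depending on $A$ and $K$. Hence $\mathbb P(\mathcal G)\ge c\delta^2$. Since $\mathcal G$ is closed, this passes to the limit.

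Condition on a limiting spectrum in $\mathcal G$, and for $R\ge1$ define

$$\mathcal Q=\inf_{0<\rho\le R,\ y\in S^{n-1}}\Big\{\frac{\sum_j(a_j-a_1)y_j^2}{\rho^2}+\frac{T'(y)}\rho+\frac{3c_n+x}4-\frac{\rho^2}8\Big\}.$$

If $\mathcal Q\ge1$, then $M_{n,R}\ge a_1+\inf_\rho(\rho^2-\rho|u|)=a_1-u^2/4$.

Apply Lemma 5 to the direction of $y_{\ge2}$, with $\vartheta=(\rho,y_1)$, and put $v=y_{\ge2}/\rho$. On the circle through $\mathbf e_1$ and $\mathbf e_2$ we have $|T'|\le\Theta|y_2|$ with $\Theta=O(1)$. So $T'/\rho$ is replaced by a quantity at least $\sqrt3\,g\cdot v-|v|^2-\Theta^2/4$. Since $|v|\le1/\rho$, for every $z\ge A$ we have

$$\sum_{j\ge2}(a_j+A)v_j^2+\sqrt3\,g\cdot v\ge-\frac34\sum_{2\le j\le n}\frac{g_j^2}{a_j+z}-\frac{z-A}{\rho^2}.$$

Choose $\sqrt z=\max(\sqrt A,\,3\rho^2/8)$. In both cases

$$\tfrac34\sqrt z-\frac{z-A}{\rho^2}-\frac{\rho^2}8\ge\tfrac14\sqrt A .$$

By Lemma A(iii), $\mathbb E\mathcal Q\ge\frac14(\sqrt A+x)-C(K)$ for large $n$. Fix $A$ so that this is at least $2$.

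On the other hand, $\mathcal Q$ is at most the minimum at $\rho=1$. By Proposition 7 and concentration, $\mathbb E\mathcal Q_+^2$ is therefore bounded uniformly in $R$ and large $n$. It follows that $\mathbb P(\mathcal Q\ge1)\ge c$.

Since $u$ is independent of $\mathcal Q$, we get $\mathbb P(M_{n,R}\ge a_1-\delta/2\mid a)\ge c\sqrt\delta$. Let $n\to\infty$ and then $R\to\infty$. On $\mathcal G$ this gives $\mathbb P(a_0\le M_x\mid a)\ge c\sqrt\delta$, and the weight $e^{-xa_0}$ is bounded below. Formula (4) completes the proof. ∎

## 7. Conclusion

We have found the joint limit law of the lowest Hessian eigenvalues at the global minimum in the Larkin window. It is universal over the correlators (2) and is shared by spherical spin glasses at their critical Gaussian field. The fourth derivative of the correlator enters the criterion separating one-step from full replica symmetry breaking [2], but it drops out of the limit.

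Two questions from [2] remain open. The first concerns manifolds with several sites. We expect (4) to hold there at fixed volume, but Section 3 relies on the exact GOE form of the Hessian.

The second is the gapless phase at fixed $\mu<\mu_c$. Formula (5) is still exact there, but the event $a_0\le M^N$ becomes a large deviation, which our estimates do not control. The limit of (4) as $x\to-\infty$, if it exists, is a natural candidate for the answer.

## Appendix. Estimates for the GOE edge

Let $\mathcal N(t)=\#\{j\ge1:a_j\le t\}$. Let $\bar{\mathcal N}(t)$ be $N$ times the semicircle mass of $(-\infty,-2+\varepsilon^2t]$. It is bounded by, and converges to, $\frac2{3\pi}t_+^{3/2}$, which we use as $\bar{\mathcal N}$ for infinite sequences.

For $\Xi\ge1$, a sequence is *$\Xi$-rigid* if its points are at least $-\Xi$ and $|\mathcal N(t)-\bar{\mathcal N}(t)|\le\Xi(1+t_+)^{4/5}$ for all $t$. Let $\Xi_N$ be the least such constant for $(a_j)_{j\ge1}$. Deleting $a_1$ increases it by at most one.

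Finally, $\mathsf G(w)\in(0,1]$ is the solution of $(1-\mathsf G)^2/\mathsf G=w$. It is the Stieltjes transform of the semicircle at distance $w$ below its edge.

**Lemma A.**

**(i)** *The points $a_j$ converge to the Airy$_1$ process, $\varepsilon^2a_N\to4$ in probability, and*

$$\mathbb P(|a_0|+|a_1|>s)\le Ce^{-c\max(s^{3/2},\,\varepsilon s^2)}.$$

**(ii)** $\mathbb P(\Xi_N>s)\le Ce^{-cs}$.

**(iii)** *A $\Xi$-rigid sequence has $a_j+3\Xi^2\ge\frac12j^{2/3}$. For $z\ge2\Xi$, the integral $I(z)=\int_{-\Xi}^\infty(\mathcal N-\bar{\mathcal N})(t+z)^{-2}dt$ satisfies $|I|\le C\Xi$. For finite and infinite sequences respectively,*

$$\sum_j\frac1{a_j+z}=\frac{\mathsf G(\varepsilon^2z)}\varepsilon+I(z),\qquad\sum_{j\le n}\frac1{a_j+z}=c_n-\sqrt z+I(z)+o(1), \tag{A1}$$

*the second locally uniformly in $z$. Moreover $\mathbb E\sup_{z\ge2\Xi}\big|\sum_{j\le n}(g_j^2-1)/(a_j+z)\big|\le C(\Xi)$.*

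**(iv)** *Put $\tilde p(t)=e^{t/\varepsilon-\varepsilon t^2/4}\prod_{j\ge2}(a_j-t)$. If $(a_j)_{j\ge2}$ is $\Xi$-rigid, then $(\log\tilde p)'(t)\le C(\Xi+t_-)$ for $t<a_2$. The conditional density $p$ of $a_0$ given the other points satisfies*

$$p(t)\le C(\Xi_N+t_-)^2(a_1-t). \tag{A2}$$

*Proof.* For the counting function we follow the approach of [20]. The GUE counting function is a sum of independent Bernoulli variables, and its mean is within a constant of $\bar{\mathcal N}$ [18]. Every second point in the union of independent GOE spectra of sizes $N$ and $N+1$ forms a GUE spectrum [19]. By interlacing, the square of a GOE tail probability is thus bounded by a GUE tail probability, with the threshold shifted by a constant. Bernstein's inequality gives

$$\mathbb P(|\mathcal N(t)-\bar{\mathcal N}(t)|>s)\le C\exp\Big(-\frac{cs^2}{\bar{\mathcal N}(t)+s}\Big).$$

The convergence in (i) is standard [16]. The lower tail of $a_0$ is bounded in [17], and the upper tail of $a_1$ follows from the last display. For $s\ge N^{2/3}$ we use Gaussian concentration. A union bound over integer $t$ gives (ii).

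For (iii), rigidity gives $j\le2(a_j+3\Xi^2)^{3/2}$, and (A1) follows by integration by parts. The $z$-derivative of $\sum(g_j^2-1)/(a_j+z)$ has $L^2$ norm at most $C(\Xi)z^{-5/4}$. Integrating in $z$ bounds the supremum.

For (iv), the function $(\log\tilde p)'$ is decreasing. At $t=-z\le-2\Xi$ it is at most $Cz$, by (A1) and $1-\mathsf G(w)\le\sqrt w$. Finally, $p(t)\propto(a_1-t)\tilde p(t)$. Bounding the normalizing integral below by its part over an interval of length $c/(\Xi_N+t_-)$ to the left of $t$ gives (A2). ∎
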